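# The CP rank of generic tensors of low tubal rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** A third-order tensor can be represented as a sum of outer products of vectors (the CP model) or as a t-product of two smaller tensors. An $n\times n\times p$ t-product with inner dimension $k$ is a sum of $pk$ complex rank-1 tensors. We ask when this sum can be shortened.

We show that for every $\delta\in(0,1)$ there is an $\varepsilon>0$ such that, if $k\le\varepsilon n$ and $pk\le\varepsilon n^2$, the complex CP rank of a generic such product lies between $k(p-\lfloor(1+\delta)pk^2/n^2\rfloor)$ and $k(p-\lfloor(1-\delta)pk^2/n^2\rfloor)$. This gives exact ranks that are superlinear in the dimensions and exceed the usual parameter count. If also $(1+\delta)pk^2<n^2$, every minimal CP decomposition comes from factoring the Fourier slices separately. For generic real tensors with $k=o(n)$, $pk=o(n^2)$ and $p\to\infty$, the real rank is $(3/2+o(1))pk$. We conclude with an application to the truncated T-SVD.

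*AMS classification:* 15A69, 14N07, 68Q17

*Keywords:* Tensor rank, t-product, Tubal rank, CP decomposition, Transcendence degree

## 1. Introduction

Multiway data are commonly compressed by writing a tensor as a short sum of rank-1 terms. This is the CANDECOMP/PARAFAC (CP) model [13]. Its shortest length, the CP rank, is hard to find, and best approximations of a given length need not exist. Kilmer and Martin [12] introduced a second representation, based on the t-product. Their T-SVD is computed from matrix SVDs, and its $k$-term truncation is a best approximation of what is now called tubal rank $k$.

Much of [12] concerns passing from the second representation back to the first. Theorem 3.8 there expands a t-product into rank-1 terms, and Algorithm T-Compress turns a truncated T-SVD into a CP approximation. Expanding each Fourier slice separately gives another conversion, with $pk$ complex terms for $p$ slices (see also [11]). These constructions bound the CP rank from above. They leave open how much can be saved by letting one rank-1 matrix serve several slices.

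Known lower bounds do not settle this question. Kruskal's theorem and its extensions [14,18] certify ranks that are linear in the dimensions, and flattening methods have the same limitation [8]. For explicit $n\times n\times n$ tensors, a border rank bound of $3n-o(n)$ was reached only recently [17], although the maximal rank is $n^2/3+O(n^{3/2})$ [4]. Results on secant varieties [1,3,16,19] apply to sums of unrelated generic terms, whereas here each third factor is repeated $k$ times. Uniqueness theorems for block term decompositions [6] restrict the number of blocks in a competing decomposition. Finally, the usual parameter count gives only $(2/3+o(1))pk$ when $p=n$, $k\to\infty$ and $k=o(n)$. The closest work in spirit is [9], where refined parameter counts determine the rank of a direct sum of two generic cubical tensors.

Our contribution is a staircase law for the rank. For every $\delta\in(0,1)$ there is an $\varepsilon>0$ such that a generic $n\times n\times p$ tensor $\mathcal A$ of tubal rank $k$, with $k\le\varepsilon n$ and $pk\le\varepsilon n^2$, satisfies

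$$
k\left(p-\left\lfloor(1+\delta)\frac{pk^2}{n^2}\right\rfloor\right)\le \operatorname{rank}(\mathcal A)\le k\left(p-\left\lfloor(1-\delta)\frac{pk^2}{n^2}\right\rfloor\right) \tag{1.1}
$$

over $\mathbb C$. For example, let $p=n$ and $k=\lfloor\kappa\sqrt n\rfloor$, where $\kappa>0$ is fixed and $\kappa^2$ is not an integer. For all large $n$, the rank is exactly $k(n-\lfloor\kappa^2\rfloor)$.

Before the first step of the staircase, the slice-by-slice expansion is minimal, and we describe all minimal decompositions. At each step, the freedom in factoring the slices becomes large enough to absorb one more whole slice. In the same range of $k$ and $p$, we determine the real rank of generic real tensors within a factor $1-\delta$.

The proofs use classical tools: transcendence degree and substitution [5], the tangent map of Terracini's lemma, and the partition of vectors into independent sets [7]. The main new step is Theorem 3.8. It shows that terms shared diffusely among slices waste a fixed fraction of their number. Its errors are proportional to the number of shared terms, however small that number is, and this is what allows an exact answer.

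Section 2 gives notation, and Section 3 develops the parameter counts. In Section 4 we prove (1.1) and the results on real rank and border rank. Section 5 applies them to the truncated T-SVD. Section 6 lists open questions.

## 2. Tensor background and notation

Script letters denote tensors, and $\circ$ is the outer product. For a matrix $Y$ and a vector $c$, the $j$th frontal slice of $Y\circ c$ is $Y$ times the $j$th entry of $c$. We write $\operatorname{rank}(\mathcal A)$ for the least $r$ such that $\mathcal A=\sum_{i=1}^r a_i\circ b_i\circ c_i$ with complex vectors, and $\operatorname{rank}_{\mathbb R}(\mathcal A)$ when the vectors must be real. Equivalently, the rank is the least number of rank-1 matrices whose span contains all frontal slices. The *border rank* is the least $r$ such that $\mathcal A$ is a limit of tensors of rank at most $r$.

In any such sum we put
$$
y_i=(a_i,b_i),\qquad Y_i=a_ib_i^T,\qquad y_S=(y_i)_{i\in S}.
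$$
For $P\subseteq\{1,\dots,p\}$, the span of the coordinate vectors $e_j$, $j\in P$, is denoted $\mathbb C^P$. The restriction of a vector $c$ to these coordinates is $c|_P$.

### 2.1. The t-product and tubal rank

Let $\mathcal A$ be $n\times n\times p$. Applying the discrete Fourier transform to its tubes gives
$$
\mathcal D=\sum_{j=1}^p D_j\circ e_j .
$$
The t-product $*$ of [12] multiplies corresponding Fourier slices. Hence $\mathcal A=\mathcal X*\mathcal Y$, with $\mathcal X$ of size $n\times k\times p$ and $\mathcal Y$ of size $k\times n\times p$, exactly when every $D_j$ has rank at most $k$. The least such $k$ is the *tubal rank*.

The tensors $\mathcal A$ and $\mathcal D$ have the same complex rank and border rank, so we work with $\mathcal D$. For the same reason, our complex results hold for the products defined by other invertible transforms [10]. We write $U_j$ and $V_j$ for the column and row spaces of $D_j$.

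### 2.2. Counting parameters

For finite tuples $x,z$ of complex numbers, let $d(x\mid z)$ be the transcendence degree of $\mathbb Q(x,z)$ over $\mathbb Q(z)$. We omit $z$ when it is empty. An array is *defined over $z$* if its entries are algebraic over $\mathbb Q(z)$. A subspace is identified with its reduced echelon basis. We use the following standard facts (see [15, Chapters VIII and IX]).

**Fact 1.** We have $d(x,w\mid z)=d(w\mid z)+d(x\mid w,z)$ and $d(x\mid w,z)\le d(x\mid z)$. If $x$ lies on a variety of dimension $m$ defined over $z$, then $d(x\mid z)\le m$.

**Fact 2.** As $\partial$ ranges over the derivations $\mathbb C\to\mathbb C$ that vanish on $z$, the tuples $\partial x$ form a complex vector space of dimension $d(x\mid z)$. These derivations vanish on every array defined over $z$.

The $n\times n$ matrices of rank at most $k$ form an irreducible variety of dimension $k(2n-k)$.

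**Definition 2.1.** Matrices $D_j$, $j\in P$, of rank at most $k$ are *generic over $z$* if
$$
d\big((D_j)_{j\in P}\mid z\big)=|P|\,k(2n-k).
$$
A tensor of tubal rank $k$ is *generic* if its $p$ Fourier slices are generic over the empty tuple.

In a generic tensor, any set of slices is generic over the remaining slices. Conditions on rank and border rank are constructible over $\mathbb Q$. Thus all generic tensors have the same rank and border rank, and these values are taken on a dense Zariski open subset of the tensors of tubal rank at most $k$.

## 3. New parameter counts

Throughout this section we assume

$$
0<\theta\le10^{-3},\qquad \varepsilon=\theta^8,\qquad 1\le k\le\varepsilon n,\qquad pk\le\varepsilon n^2 . \tag{3.1}
$$

In particular $n\ge\theta^{-8}$. We put $s=\lceil\theta^3n\rceil$, so that $s\le2\theta^3n$.

### 3.1. Subspaces of matrices

For subspaces $E,F\subseteq\mathbb C^n$, define the space of matrices
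$$
Z(E,F)=E\otimes\mathbb C^n+\mathbb C^n\otimes F .
$$

**Lemma 3.1.** *Let $L\subseteq\mathbb C^{n\times n}$ be a subspace defined over $z$. There are subspaces $E,F$ defined over $z$, with $\dim E+\dim F\le\dim L/(\theta n)$, such that for all subspaces $E',F'$,*
$$
\dim\big(L\cap Z(E+E',F+F')\big)-\dim\big(L\cap Z(E,F)\big)\le\theta n(\dim E'+\dim F').
$$

**Proof.** Choose $E,F$ to maximize
$$
\dim(L\cap Z(E,F))-\theta n(\dim E+\dim F).
$$
Comparison with $(0,0)$ and with $(E+E',F+F')$ gives the two inequalities. The maximizing pairs with the same dimensions as $E,F$ form a nonempty closed subset of a product of Grassmannians, defined over $z$. By the Nullstellensatz, it has a point defined over $z$. □

**Lemma 3.2.** *Let $D_j$, $j\in P$, be generic over $z$, and let $E_j,F_j$ be subspaces defined over $(z,w)$. Put $u_j=\dim(U_j\cap E_j)$ and $v_j=\dim(V_j\cap F_j)$. Then*
$$
d(w\mid z)\ge\sum_{j\in P}\big[u_j(n-k-\dim E_j)+v_j(n-k-\dim F_j)\big].
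$$

**Proof.** Given $U_j$ and $V_j$, the matrix $D_j$ has $k^2$ parameters. Hence the spaces $U_j,V_j$ together have transcendence degree $2|P|k(n-k)$ over $z$. Choosing first $U_j\cap E_j$ and then $U_j$ shows that
$$
d(U_j\mid z,w)\le u_j\dim E_j+(k-u_j)(n-k).
$$
The analogous bound holds for $V_j$. Sum these bounds and use Fact 1. □

### 3.2. Parameters retained by a sum

**Definition 3.3.** A list of vectors is *spread* if each subspace of dimension $m\ge0$ contains at most $sm$ of its members.

A union of at most $s$ linearly independent lists is spread. The next lemma says that a sum with spread third factors retains most parameters of its first two factors, provided that those are nearly independent. The third factors may depend on them in any way.

**Lemma 3.4.** *Let $t$ be an integer with $1\le t\le\theta^4n^2$, and let*
$$
\mathcal X=\sum_{i\in S}Y_i\circ c_i+\sum_l H_l\circ\lambda_l .
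$$
*Suppose that $|S|\le t$, that $(c_i)_{i\in S}$ is spread, and that the $H_l$ are at most $t+\theta n$ matrices defined over $z$. Then*
$$
d(\mathcal X\mid z)\ge2\,d(y_S\mid z)-2n|S|-23\theta nt .
$$

**Proof.** First suppose that there are no $H_l$ and that the $c_i$ are defined over $z$. Consider the linear map
$$
\Psi\big((x_i,x_i')_{i\in S}\big)=\sum_{i\in S}(x_ib_i^T+a_ix_i'^T)\circ c_i .
$$
For derivations vanishing on $z$ we have $\partial\mathcal X=\Psi(\partial y_S)$. By Fact 2,
$$
d(\mathcal X\mid z)\ge d(y_S\mid z)-\dim\ker\Psi .
$$

Order $S$. Let $L_i$ consist of the matrices $Y$ for which $Y\circ c_i$ lies in the image under $\Psi$ of the blocks preceding $i$. This space is defined over $(z,y_{<i})$. We have $\dim\ker\Psi=\sum_i\kappa_i$, where
$$
\kappa_i=\dim\{(x,x'):xb_i^T+a_ix'^T\in L_i\}.
$$

Call $i$ *heavy* if $\dim L_i>\theta^2n^2$. For indices with independent $c_i$, the spaces $L_i\circ c_i$ are independent. They all lie in the image of $\Psi$, which has dimension at most $2nt$. The heavy $c_i$ therefore span at most $2t/(\theta^2n)$ dimensions. By spreadness there are at most $4\theta t$ heavy indices, and they contribute at most $8\theta nt$ to $\sum_i\kappa_i$.

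If $i$ is not heavy, apply Lemma 3.1 to $L_i$. It gives $E,F$ defined over $(z,y_{<i})$ with $\dim E+\dim F\le\theta n$. Let $\chi\in\{0,1,2\}$ count how many of the conditions $a_i\in E$ and $b_i\in F$ hold.

Every matrix $xb_i^T+a_ix'^T$ lies in $Z(E+\mathbb Ca_i,F+\mathbb Cb_i)$. Among the pairs counted by $\kappa_i$, those whose matrix lies in $Z(E,F)$ thus have codimension at most $2\theta n$. They satisfy
$$
\bar x\otimes\bar b_i+\bar a_i\otimes\bar x'=0\quad\text{in }(\mathbb C^n/E)\otimes(\mathbb C^n/F).
$$
The solutions $(x,x')$ of this equation have dimension at most $\theta n+1$, $n+\theta n$ or $2n$, according as $\chi=0,1$ or $2$. Hence $\kappa_i\le n\chi+4\theta n$. On the other hand, $d(y_i\mid z,y_{<i})\le n(2-\chi)+\theta n$. It follows that
$$
\kappa_i\le2n-d(y_i\mid z,y_{<i})+5\theta n .
$$
Summing over all indices gives $\dim\ker\Psi\le2n|S|-d(y_S\mid z)+13\theta nt$. This proves the special case, with $13$ in place of $23$.

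In general, put $\ell=\lceil t/s\rceil$, so that $\ell\le\min(t,2\theta n)$. Apply along the third mode a matrix $\Omega$ with $\ell$ rows whose entries are algebraically independent over all the data. Any sublist of the $c_i$ of rank $m$ is mapped to a list of rank $\min(m,\ell)$. Since $s\ell\ge t$, the list $(\Omega c_i)$ is spread.

Let $z'$ consist of $z$, $\Omega$, and all $\Omega c_i$ and $\Omega\lambda_l$. Then
$$
d(y_S\mid z')\ge d(y_S\mid z)-\ell(2t+\theta n)\ge d(y_S\mid z)-5\theta nt .
$$
Also $d(\mathcal X\mid z)\ge d\big(\sum_{i\in S}Y_i\circ\Omega c_i\mid z'\big)$. The special case, applied over $z'$, completes the proof. □

### 3.3. Parameters carried by shared terms

In the rest of this section, $D_j$, $j\in P$, are generic over $z$, and

$$
\sum_{j\in P}(D_j-R_j)\circ e_j=\sum_{i=1}^tY_i\circ c_i+\sum_{l=1}^{\rho}H_l\circ\lambda_l . \tag{3.2}
$$

Here $0\le t\le\theta^4n^2$, $0\le\rho\le\theta n/2$, the $H_l$ are defined over $z$, and $\operatorname{rank}R_j\le f_j$. We put
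$$
N_j=D_j-R_j,\qquad y=(y_1,\dots,y_t),\qquad g=\sum_{j\in P}(k-f_j).
$$
One should think of $R_j$ as the sum of the terms used by slice $j$ alone. Then $g$ is the number of such terms saved by introducing $t$ shared ones.

**Lemma 3.5.** *There is a pair $\Pi=(\Pi_1,\Pi_2)$ of projections of $\mathbb C^n$ with the following properties. Write $\bar N=\Pi_1N\Pi_2^T$ for a matrix $N$, and put $\bar y_i=(\Pi_1a_i,\Pi_2b_i)$, $\nu_j=\operatorname{rank}\bar N_j$ and $\nu=\sum_j\nu_j$. Then*

(a) $d(\bar y\mid z,\Pi)\ge d(y\mid z)-\theta nt$;

(b) $\nu\ge g-\theta t$;

(c) $d(y\mid z)\ge(1-2\theta)ng+(1-6\theta)n\nu$.

**Proof.** Let $L$ be the span of the $Y_i$ and $H_l$. It contains every $N_j$. Apply Lemma 3.1 over $(z,y)$, and put $h=\dim E+\dim F$, so that $h\le(t+\rho)/(\theta n)$. If $t<\theta n/2$, then $h=0$. Otherwise $\rho\le t$. In both cases
$$
h\le\frac{2t}{\theta n}\le\min(2\theta^2t,\ 2\theta^3n).
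$$
Let $\Pi_1,\Pi_2$ project along $E,F$ onto complementary coordinate subspaces. Then $\Pi$ is defined over $(z,y)$ and $d(\Pi)\le nh$. Recovering $y$ from $\bar y$ and $\Pi$ takes at most $ht$ parameters. Since $nh+ht\le\theta nt$, (a) follows.

Put $\alpha_j=\dim(U_j\cap E)+\dim(V_j\cap F)$. Lemma 3.2 with $w=\Pi$ gives $\sum_j\alpha_j\le2h\le\theta t$. By Sylvester's rank inequality, $\operatorname{rank}\bar D_j\ge k-\alpha_j$. Hence $\nu_j\ge k-\alpha_j-f_j$, which proves (b).

For (c), put $E_j=E+\operatorname{col}\bar N_j$ and $F_j=F+\operatorname{row}\bar N_j$, and define $u_j,v_j$ as in Lemma 3.2. Sylvester's inequality, applied to concatenated rank factorizations of two matrices $X$ and $X'$, gives
$$
\operatorname{rank}(X-X')\ge\operatorname{rank}X+\operatorname{rank}X'-\dim(\operatorname{col}X\cap\operatorname{col}X')-\dim(\operatorname{row}X\cap\operatorname{row}X').
$$
Take $X=\bar D_j$ and $X'=\bar N_j$. The two intersections lie in $\Pi_1(U_j\cap E_j)$ and $\Pi_2(V_j\cap F_j)$, whose dimensions add up to $u_j+v_j-\alpha_j$. Therefore

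$$
u_j+v_j\ge k-f_j+\nu_j . \tag{3.3}
$$

Now let $\partial$ vanish on $(z,y)$. Then $\partial N_j\in L$ and $\partial\bar N_j=\Pi_1(\partial N_j)\Pi_2^T$. Differentiating a rank factorization of $\bar N_j$ shows that $\partial\bar N_j\in Z(\operatorname{col}\bar N_j,\operatorname{row}\bar N_j)$. Since $N-\bar N\in Z(E,F)$ for every $N$, we get $\partial N_j\in L\cap Z(E_j,F_j)$. The map $N\mapsto\bar N$ has kernel $Z(E,F)$, so Lemma 3.1 and Fact 2 give
$$
d(\bar N_j\mid z,y)\le2\theta n\nu_j .
$$
Apply Lemma 3.2 with $w=(y,(\bar N_j)_{j\in P})$. Using $u_j,v_j\le k$, we obtain
$$
d(y\mid z)+2\theta n\nu\ge(n-k-h)\sum_j(u_j+v_j)-2k\nu .
$$
Since $k,h\le\theta n$, this and (3.3) prove (c). □

### 3.4. The cost of sharing

A vector with at least two nonzero entries survives restriction to a random half of the coordinates with probability at least $3/4$. We need a version of this observation in which the survivors are spread.

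**Definition 3.6.** A list in $\mathbb C^P$ is *diffuse* if, for each subspace $\Lambda$ of dimension $m\ge0$, at most $\theta^4nm$ of its members lie in $\bigcup_{j\in P}(\Lambda+\mathbb Ce_j)$.

**Lemma 3.7.** *Let $c_1,\dots,c_t$ be diffuse, with $t\ge1$. For each $J\subseteq P$ one can choose $S_J\subseteq\{1,\dots,t\}$ so that $(c_i|_J)_{i\in S_J}$ is spread and the average of $|S_J|$ over all $J$ is at least $\frac34(1-3\theta)t$.*

**Proof.** Call a list of $m$ vectors a *group* if the matrix with these columns has two disjoint sets of $m$ rows, $B_1$ and $B_2$, each forming an invertible submatrix. Let $\Lambda$ be the span of the group together with $\mathbb C^{B_1\cup B_2}$. Its dimension is at most $3m$.

Any vector $c$ outside $\bigcup_j(\Lambda+\mathbb Ce_j)$ can be added to the group. Indeed, subtract from $c$ the combination of the group that agrees with it on $B_1$. The result has at least two nonzero entries outside $B_1\cup B_2$, and either of these rows extends $B_1$. The same holds for $B_2$, so the two new rows can be chosen distinct.

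Build disjoint groups greedily, starting a new one whenever the current one reaches size $\lceil t/s\rceil$. There are at most $s$ nonempty groups. When no vector can be added, the current group has size $m<t/s$. By diffuseness, at most $3\theta^4nm\le3\theta t$ vectors are then unused.

Consider a group of size $m$ and a uniformly random $J$. Given $J\cap B_1$, those rows can be completed to a basis by $m-|J\cap B_1|$ rows from $B_2$. Each of the latter belongs to $J$ with probability $1/2$. The group restricted to $J$ thus has expected rank at least $3m/4$. Form $S_J$ by taking from each group a largest subset whose restrictions are independent. □

**Theorem 3.8.** *If $c_1,\dots,c_t$ in (3.2) are diffuse, then $g\le6t/7$. Equivalently,*
$$
\sum_{j\in P}f_j+t\ \ge\ k|P|+\frac t7 .
$$

**Proof.** Use the notation of Lemma 3.5, and put $I=d(y\mid z)/n$. We claim that

$$
\nu\ge2I-\left(\tfrac52+30\theta\right)t . \tag{3.4}
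$$

This is clear for $t=0$. Otherwise take the sets $S_J$ from Lemma 3.7, and let $z_J$ consist of $z$, $\Pi$ and the $\bar y_i$ with $i\notin S_J$. By Lemma 3.5(a),
$$
d(\bar y_{S_J}\mid z_J)\ge nI-\theta nt-2n(t-|S_J|).
$$
Apply $\Pi$ to (3.2) and keep only the slices in $J$. The left side has transcendence degree at most $2n\sum_{j\in J}\nu_j$. Lemma 3.4 applies to the right side over $z_J$, with the terms outside $S_J$ included among the $H_l$. Comparing the two sides gives
$$
\sum_{j\in J}\nu_j\ge I-2t+|S_J|-\tfrac{25}2\theta t .
$$
Averaging over $J$ proves (3.4).

Insert Lemma 3.5(c) into (3.4) to get
$$
(1-12\theta)\nu+(2-4\theta)g\le\left(\tfrac52+30\theta\right)t .
$$
Lemma 3.5(b) now gives $(3-16\theta)g\le(\frac52+31\theta)t$. Since $\theta\le10^{-3}$, we have $g\le6t/7$. □

## 4. Minimal CP decompositions

**Theorem 4.1.** *Let $0<\delta<1$, $\theta=\min(10^{-3},\delta/35)$ and $\varepsilon=\theta^8$. Let $\mathcal A$ be a generic $n\times n\times p$ tensor of tubal rank $k$, where $1\le k\le\varepsilon n$ and $pk\le\varepsilon n^2$. Then*
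$$
k\left(p-\left\lfloor(1+\delta)\frac{pk^2}{n^2}\right\rfloor\right)\le \operatorname{rank}(\mathcal A)\le k\left(p-\left\lfloor(1-\delta)\frac{pk^2}{n^2}\right\rfloor\right).
$$
*If also $(1+\delta)pk^2<n^2$, then $\operatorname{rank}(\mathcal A)=pk$, and every minimal decomposition of $\mathcal D$ is obtained by writing each $D_j$ separately as a sum of $k$ rank-1 matrices.*

### 4.1. Absorbing a slice

The upper bound needs no restriction on the sizes.

**Lemma 4.2.** *Let $1\le k\le n$ and $m=\lceil n/k\rceil^2$. A generic $n\times n\times p$ tensor of tubal rank $k$ has rank at most $k\big(p-\lfloor p/(m+1)\rfloor\big)$.*

**Proof.** It suffices to find $mk$ rank-1 matrices whose span contains $D_1,\dots,D_{m+1}$. Write $D_j=A_jG_jB_j^T$, where $A_j,B_j$ are the echelon bases of $U_j,V_j$. By genericity, the entries of all the $G_j$ are algebraically independent over these bases.

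The spaces $U_j\otimes V_j$, $j\le m$, span $\mathbb C^{n\times n}$. This is an open condition defined over $\mathbb Q$, and it holds for $m$ coordinate blocks of size $k\times k$ covering the matrix. Hence
$$
D_{m+1}=\sum_{j=1}^mA_jC_jB_j^T ,
$$
where the $C_j$ can be chosen rationally from the bases and $D_{m+1}$. In particular, the entries of $G_j$ are algebraically independent over $C_j$.

As $G$ ranges over invertible matrices, $C_jG^{-1}$ ranges over all $k\times k$ matrices with the same column space as $C_j$. A generic such matrix has $\operatorname{rank}C_j$ distinct nonzero eigenvalues and is therefore diagonalizable. Write $C_jG_j^{-1}=X_j\operatorname{diag}(\mu_{j1},\dots,\mu_{jk})X_j^{-1}$, and put

$$
Y_{ji}=(A_jX_je_i)\,(e_i^TX_j^{-1}G_jB_j^T). \tag{4.1}
$$

Then $D_j=\sum_iY_{ji}$ for $j\le m$, and $D_{m+1}=\sum_{j,i}\mu_{ji}Y_{ji}$. □

Under the hypotheses of Theorem 4.1,
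$$
m+1\le\frac{n^2}{k^2}\big((1+\varepsilon)^2+\varepsilon^2\big)\le\frac{n^2}{(1-\delta)k^2},
$$
so Lemma 4.2 gives the stated upper bound.

### 4.2. The lower bound

**Proof of Theorem 4.1.** Take a minimal decomposition $\mathcal D=\sum_{i=1}^rY_i\circ c_i$, so that $r\le pk$. We remove $\rho$ dimensions from the third mode to make Theorem 3.8 applicable, and then bound $\rho$.

*Step 1: choosing a splitting.* Consider splittings $\mathbb C^p=\Gamma\oplus\mathbb C^P$, and write $c_i=\gamma_i+c_i'$ accordingly. Give term $i$ cost $0$ if $c_i'=0$, cost $1$ if $c_i'$ has exactly one nonzero entry, and cost $2$ otherwise. Call terms of cost $1$ *private* and terms of cost $2$ *shared*.

Put $\sigma=\theta^4n/6$, and choose a splitting that minimizes $\sigma\dim\Gamma$ plus the total cost. Let $\rho=\dim\Gamma$. Let $f_j$ be the number of private terms at coordinate $j\in P$, and let $t$ be the number of shared terms. Comparison with $\Gamma=0$ gives $\rho\le2pk/\sigma\le\theta n/2$. Minimality has three further consequences.

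(i) We have $f_j\le\sigma$. Otherwise the splitting $(\Gamma+\mathbb Ce_j,\,P\setminus\{j\})$ would be better.

(ii) The shared vectors $c_i'$ are diffuse. Let $\Lambda\subseteq\mathbb C^P$ have dimension $m$, write $\mathbb C^P=\Lambda\oplus\mathbb C^{P_1}$, and pass to the splitting $(\Gamma+\Lambda,P_1)$. Only private terms at the $m$ removed coordinates can rise in cost, by at most $\sigma m$ in total. Hence at most $2\sigma m$ terms fall in cost. These include all shared terms with $c_i'$ in $\Lambda$, or in $\Lambda+\mathbb Ce_j$ for some $j\in P_1$. The spaces $\Lambda+\mathbb Ce_j$ with $j\in P\setminus P_1$ lie in one subspace of dimension at most $2m$. By the same argument, it contains at most $4\sigma m$ shared vectors. The total is at most $6\sigma m=\theta^4nm$.

(iii) If $\Gamma_1\subseteq\Gamma$ has codimension $m$, at least $\sigma m/2$ of the $\gamma_i$ lie outside $\Gamma_1$. To see this, enlarge $P$ to obtain a splitting with first summand $\Gamma_1$. Terms with $\gamma_i\in\Gamma_1$ keep their cost, and each other cost rises by at most $2$.

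*Step 2: substitution.* Project the decomposition along $\Gamma$ onto $\mathbb C^P$. The result has the form (3.2), where both $z$ and the $H_l$ consist of the $\rho$ slices $D_l$ with $l\notin P$. Let $r_0$ be the number of terms of cost $0$. By (ii) and Theorem 3.8,

$$
r\ge k(p-\rho)+r_0+t/7 . \tag{4.2}
$$

Since $r\le pk$, at most $7\rho k$ terms are not private. It remains to prove

$$
\rho\le(1+\delta)pk^2/n^2 . \tag{4.3}
$$

Indeed, (4.2) and (4.3) give the lower bound. If $(1+\delta)pk^2<n^2$, they give $\rho=0$, $r=pk$ and $r_0=t=0$, which is the last assertion of the theorem. We may assume from now on that $\rho\ge1$.

*Step 3: the private terms are nearly independent.* Rescale each private term so that $c_i'$ is a coordinate vector. Let $w$ consist of $\Gamma$, all the $c_i$, the $y_i$ of the terms that are not private, and the slices $D_l$ with $l\notin P$. Given $\Gamma$, a private $c_i$ has $\rho$ parameters. Thus
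$$
d(w)\le\rho p+\rho r+7\rho k(p+2n)+2\rho kn\le25\varepsilon\rho n^2 .
$$
For a set $S$ of private terms, define $\Delta(S)=2n|S|-d(y_S\mid w)$. Let $S_*$ be the set of all private terms. We claim that

$$
\Delta(S)\le2k|S|+27\varepsilon\rho n^2,\qquad \Delta(S_*)\le pk^2+27\varepsilon\rho n^2 . \tag{4.4}
$$

For $j\in P$, the slice $D_j$ is the sum of its $f_j$ private matrices and a matrix defined over $w$. Moreover,

$$
d\big((D_j)_{j\in P}\mid w\big)\ge(p-\rho)k(2n-k)-25\varepsilon\rho n^2 . \tag{4.5}
$$

These slices are determined by $(w,y_{S_*})$, and $|S_*|\le pk$. This gives the second bound in (4.4).

For the first bound, let $S$ contain $s_j$ terms at coordinate $j$, and put $x_j=\min(k,f_j-s_j)$. Then
$$
d(D_j\mid w,y_S)\le x_j(2n-x_j)\le k(2n-k)-(2n-2k)(k-f_j+s_j).
$$
Sum over $j\in P$, and use (4.5) and $\sum_jf_j\le pk$. We obtain
$$
d(y_S\mid w)\ge(2n-2k)(|S|-\rho k)-25\varepsilon\rho n^2,
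$$
which proves (4.4). Note also that $\Delta$ is nondecreasing under inclusion.

*Step 4: the removed directions impose equations.* Projecting the decomposition onto $\Gamma$ along $\mathbb C^P$ shows that $\sum_{i\in S_*}Y_i\circ\gamma_i$ is defined over $w$. For a subspace $\Lambda\subseteq\Gamma$ defined over $w$, put
$$
S(\Lambda)=\{i\in S_*:\gamma_i\notin\Lambda\},\qquad W(\Lambda)=\operatorname{span}\{b_i\otimes(\gamma_i+\Lambda):i\in S(\Lambda)\}.
$$
Thus $W(\Lambda)\subseteq\mathbb C^n\otimes(\Gamma/\Lambda)$, and its dimension $\omega(\Lambda)$ is at most $n\rho$. Reduce the sum modulo $\Lambda$. Given $w$ and the $b_i$ with $i\in S(\Lambda)$, it imposes $n\omega(\Lambda)$ independent linear equations on the corresponding $a_i$. Hence

$$
n\,\omega(\Lambda)\le\Delta(S(\Lambda)). \tag{4.6}
$$

We next construct $\Lambda^+$, defined over $w$, with $\Lambda\subseteq\Lambda^+\subseteq\Gamma$ and

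$$
\dim(\Lambda^+/\Lambda)\le\frac{\omega(\Lambda)}{(1-\theta)n},\qquad |S(\Lambda^+)|\le\omega(\Lambda)+30\theta^7n\rho . \tag{4.7}
$$

For $i\in S(\Lambda)$, let $K_i=\{b:b\otimes(\gamma_i+\Lambda)\in W(\Lambda)\}$. Let $\Lambda^+$ be spanned by $\Lambda$ and those $\gamma_i$ for which $\dim K_i\ge(1-\theta)n$. Choosing a basis of $\Lambda^+/\Lambda$ among these vectors proves the first inequality.

For the second, let $S_0\subseteq S(\Lambda)$ index a basis of $W(\Lambda)$, and put $S_1=S(\Lambda^+)\setminus S_0$. For $i\in S_1$, the vector $b_i$ lies in $K_i$, which is defined over $(w,y_{S_0})$ and has codimension greater than $\theta n$. By (4.4),
$$
\theta n|S_1|\le\Delta(S_0\cup S_1)\le2\varepsilon n(n\rho+|S_1|)+27\varepsilon\rho n^2 .
$$
Thus $|S_1|\le29\varepsilon n\rho/(\theta-2\varepsilon)\le30\theta^7n\rho$, proving (4.7).

*Step 5: the equations are nearly independent.* Suppose that $\omega(0)\le(1-\theta)^2n\rho$. Apply (4.7) to the zero subspace, and call the result $\Gamma_1$. Then $\dim\Gamma_1\le(1-\theta)\rho$ and $|S(\Gamma_1)|\le2n\rho$. By (4.4) and (4.6),
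$$
\omega(\Gamma_1)\le31\varepsilon n\rho .
$$
Apply (4.7) again to get $\Gamma_2=\Gamma_1^+$. Its dimension is at most $(1-\theta+32\varepsilon)\rho\le(1-\theta/2)\rho$. The number of all terms, private or not, with $\gamma_i\notin\Gamma_2$ is at most
$$
31\varepsilon n\rho+30\theta^7n\rho+7\rho k\le31\theta^7n\rho .
$$
By (iii), this number is at least $\sigma\theta\rho/4=\theta^5n\rho/24$. This is a contradiction, since $\theta\le10^{-3}$.

Therefore $\omega(0)>(1-\theta)^2n\rho$. Now (4.6) and the second bound in (4.4) give
$$
(1-\theta)^2\rho n^2<pk^2+27\varepsilon\rho n^2 .
$$
Hence $(1-3\theta)\rho<pk^2/n^2$, which implies (4.3). □

### 4.3. Real rank and border rank

The Fourier slices of a real tensor are real or occur in conjugate pairs. The first $q=\lfloor p/2\rfloor+1$ slices determine the rest. For a single cyclic convolution, the real rank is $2p-q$, by results of Winograd [20] and of Alder and Strassen [2]. We show that a generic tensor of tubal rank $k$ costs nearly $k$ times as much, even when $pk$ is far larger than $n$.

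**Theorem 4.3.** *Under the hypotheses of Theorem 4.1, let $\mathcal A$ be real. Then*
$$
(1-\delta)\,k(2p-q)\le\operatorname{rank}_{\mathbb R}(\mathcal A)\le k(2p-q).
$$

**Proof.** Each of the $2q-p$ real slices contributes $k$ real terms. Each of the $p-q$ conjugate pairs contributes $k$ tensors of the form $\operatorname{Re}(a\circ b\circ c)$. With primes and double primes denoting real and imaginary parts,

$$
\begin{aligned}\operatorname{Re}(a\circ b\circ c)={}&a'\circ b'\circ(c'+c'')+a''\circ b''\circ(c''-c')\\&-(a'+a'')\circ(b'+b'')\circ c'' .\end{aligned} \tag{4.8}
$$

This proves the upper bound.

Transform a minimal real decomposition to $\mathcal D=\sum_{i=1}^rY_i\circ c_i$, where $r\le2pk$. Put $J=\{1,\dots,q\}$. Choose $\Lambda\subseteq\mathbb C^J$ to maximize
$$
|\{i:c_i|_J\in\Lambda\}|-s\dim\Lambda ,
$$
and put $m=\dim\Lambda\le r/s$ and $S=\{i:c_i|_J\notin\Lambda\}$. By maximality, the vectors $c_i|_J$, $i\in S$, are spread modulo $\Lambda$.

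Keep the slices in $J$ and project along $\Lambda$ onto a coordinate complement. The resulting tensor has transcendence degree at most $2nkq+mq\le2nkq+\theta npk$. Lemma 3.4 with $t=2pk$ gives

$$
2\,d(y_S)\le2nr+2nkq+47\theta npk . \tag{4.9}
$$

The entries of $c_i$ outside $J$ are conjugates of entries in $J$, in fixed positions. Hence the $c_i$ with $i\notin S$ span a space $\Gamma$ of dimension at most $2m\le4\theta^5\min(n,p)$. Choose $P$ with $\mathbb C^p=\Gamma\oplus\mathbb C^P$, and project along $\Gamma$. We obtain (3.2) with the terms in $S$, with all $R_j=0$ and $f_j=0$, and with $z$ and the $H_l$ given by the slices outside $P$. Parts (b) and (c) of Lemma 3.5 yield
$$
d(y_S)\ge(2-8\theta)nk|P|-\theta n|S|\ge(2-11\theta)npk .
$$
With (4.9), this gives $r\ge k(2p-q)-35\theta pk$. The result follows from $2p-q\ge p$ and $35\theta\le\delta$. □

Passing to limits saves little over $\mathbb C$.

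**Theorem 4.4.** *Under the hypotheses of Theorem 4.1, the border rank of $\mathcal A$ is at least $(1-\delta)pk$.*

**Proof.** We may take each $D_j$ to be a sum of $k$ rank-1 matrices, with all $2npk$ factor entries algebraically independent. The list containing each $e_j$ exactly $k$ times is spread. Compress the third mode by the matrix $\Omega$ from the proof of Lemma 3.4, with $t=pk$ and $\ell\le2\theta n$ rows. The compressed list is spread. By that lemma, the compressed tensor has transcendence degree at least $(2-23\theta)npk$ over $\Omega$.

The $n\times n\times\ell$ tensors of border rank at most $r$ form a variety of dimension at most $r(2n+\ell)$, defined over $\mathbb Q$. Compression does not increase border rank. The border rank of $\mathcal A$ is therefore at least $(1-13\theta)pk$. □

**Corollary 4.5.** *There is an absolute constant $c>0$ such that, for all $n,p$ and $1\le k\le n$, a generic $n\times n\times p$ tensor of tubal rank $k$ satisfies*
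$$
c\min(pk,n^2)\le\operatorname{rank}(\mathcal A)\le\min(pk,n^2).
$$

**Proof.** The upper bound is clear. Take $\varepsilon$ for $\delta=1/2$. If $n<1/\varepsilon$, use $\operatorname{rank}(\mathcal A)\ge1$. Otherwise put $k'=\min(k,\lfloor\varepsilon n\rfloor)$ and $p'=\min(p,\lfloor\varepsilon n^2/k'\rfloor)$, so that $p'k'\ge(\varepsilon/2)\min(pk,n^2)$. A generic tensor has the largest border rank among tensors of tubal rank at most $k$. These include tensors with $p'$ generic Fourier slices of rank $k'$ and all other slices zero. Apply Theorem 4.4 to those $p'$ slices. □

## 5. An application to T-SVD compression

For a real $n\times n\times p$ tensor $\mathcal A$, let $\mathcal A_k$ be its real truncated T-SVD [12, Theorem 4.3]. Its Fourier slices are the rank-$k$ truncated SVDs of those of $\mathcal A$.

**Lemma 5.1.** *If the entries of $\mathcal A$ are algebraically independent and $1\le k<n$, then $\mathcal A_k$ is a generic tensor of tubal rank $k$. This holds for Lebesgue almost every $\mathcal A$.*

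**Proof.** Let $\widehat A_j$ and $D_j$ be the Fourier slices of $\mathcal A$ and $\mathcal A_k$. Each $\widehat A_j$ is invertible, so $D_j$ has rank $k$. The SVD gives
$$
D_j^*(\widehat A_j-D_j)=0,\qquad(\widehat A_j-D_j)D_j^*=0 .
$$
Since $\mathcal A_k$ is real, $D_j^*$ is the transpose of one of its Fourier slices. Thus $\widehat A_j-D_j$ lies in a space of dimension $(n-k)^2$ defined over $(D_1,\dots,D_p)$. By Fact 1,
$$
pn^2\le d(D_1,\dots,D_p)+p(n-k)^2 ,
$$
which is the required genericity. Tensors with algebraically dependent entries lie in a countable union of null sets. □

The constructions of Section 4 give the following conversion to Kruskal form, that is, to a list of CP factors. It is stated in exact arithmetic for inputs as in Lemma 5.1.

**Algorithm T-Kruskal**

Input: real $n\times n\times p$ tensor $\mathcal A$, truncation index $k$

1. Transform the tubes of $\mathcal A$, and truncate the SVD of each slice to obtain $D_1,\dots,D_p$.
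2. Put $m=\lceil n/k\rceil^2$, and form $\lfloor p/(m+1)\rfloor$ disjoint batches of $m+1$ slices.
3. In each batch, solve the linear system and the $m$ eigenvalue problems of Lemma 4.2. Record the terms $Y_{ji}\circ(e_j+\mu_{ji}e_{m+1})$ from (4.1), with indices relative to the batch.
4. For each remaining slice, record its $k$ SVD terms with third factor $e_j$.
5. Apply the inverse transform to all third factors.

**Corollary 5.2.** *Let $\delta,n,p,k$ be as in Theorem 4.1. For almost every real $\mathcal A$, the following hold.*

(a) *T-Kruskal returns an exact complex CP decomposition of $\mathcal A_k$. It is minimal whenever the two bounds in (1.1) agree. In all cases its length exceeds the minimum by at most $k(1+2\delta pk^2/n^2)$.*

(b) *Expanding all slices separately and using (4.8) gives a real CP decomposition of $\mathcal A_k$ whose length is at most $1/(1-\delta)$ times the real rank.*

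**Proof.** Combine Lemmas 4.2 and 5.1 with Theorems 4.1 and 4.3. □

For these inputs, a real Kruskal form with fewer than $(1-\delta)k(2p-q)$ terms cannot equal $\mathcal A_k$. This limit applies to T-Compress and to any other way of selecting the terms.

## 6. Conclusions and future work

For generic $n\times n\times p$ tensors of tubal rank $k$, with $k=o(n)$ and $pk=o(n^2)$, the ratio $pk^2/n^2$ governs the relation between the T-SVD and the complex CP model. When it stays below $1$ by a fixed margin, the T-SVD gives a minimal CP decomposition, unique up to refactoring the individual slices. When it tends to a finite noninteger limit $\lambda$, the rank is eventually exactly $k(p-\lfloor\lambda\rfloor)$. When it tends to infinity, the rank is $pk-(1+o(1))pk^3/n^2$.

Our value of $\varepsilon$ is very small, so the lower bounds are asymptotic in nature. We have not located the steps exactly, and we have treated only square slices. It would also be useful to find the exact real rank, and the leading constant of the complex rank when $k$ is proportional to $n$ or $pk$ is proportional to $n^2$.
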